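\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}

\title{Parametric Prox-Regularity from Almost Everywhere Single-Valued Resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prox-regularity and its parametric version, para-prox-regularity, can be recognized from the subdifferential. By theorems of Poliquin and Rockafellar and of Hare and Planiden, they amount to a quadratic lower bound together with single-valuedness of a localized resolvent at every point of a neighborhood. This paper determines how large a set of exceptions can be allowed.

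For an arbitrary lower semicontinuous function on $\R^n$, it is enough that the resolvents at $k$ levels be single-valued outside sets of codimensions $d_1,\ldots,d_k$ with $d_1+\cdots+d_k>n$. The earlier criterion is the case of one level and an empty exceptional set. At the other extreme, single-valuedness almost everywhere at $n+1$ levels suffices. The lowest level is then a constant of prox-regularity. When $n\geq2$, every choice of codimensions with sum at most $n$ fails. For a class that includes Lipschitz regular functions and $\mathcal{C}^1$ amenable compositions, a dense set of points at one level is enough, and this too is optimal.
\end{abstract}

\section{Introduction}
Much of the usefulness of convexity comes from the fact that a convex proximal subproblem has only one stationary point. Prox-regular functions, introduced by Poliquin and Rockafellar \cite{PR}, keep a local form of this property. Levy, Poliquin and Rockafellar \cite{LPR} added a parameter in order to study the stability of minimizers. Roughly speaking, $f(x,\lambda)$ is parametrically prox-regular (para-prox-regular) if
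$$f(x',\lambda)\geq f(x,\lambda)+\langle v,x'-x\rangle-\frac r2|x'-x|^2$$
for the subgradients $v\in\partial_xf(x,\lambda)$ near a reference subgradient, with a constant $r$ and neighborhoods that do not depend on $\lambda$.

The basic characterization of this property is \cite[Theorem 4.3]{HP}, where Hare and Planiden extend \cite[Theorem 3.2]{PR} and an implication of Levy \cite{Levy}. Let $T_\lambda$ be an $f$-attentive localization of $\partial_xf(\cdot,\lambda)$. Given a quadratic lower bound at the reference point, para-prox-regularity is equivalent to monotonicity of $T_\lambda+rI$ for some $r$, and to single-valuedness of the resolvent $(T_\lambda+rI)^{-1}$ for some $r$.

The monotonicity criterion has been developed considerably. Bernard and Thibault \cite{BT1,BT2} treated prox-regularity and uniform prox-regularity in Hilbert space. Rockafellar \cite{R19,R25} connected the criterion with variational convexity and matched the constants exactly. See \cite{KKMP} for Banach spaces, \cite{Gfrerer,PhR} for second-order tests and \cite{BR} for stability. On the side of single-valuedness, Jasper and Wang \cite{JW}, correcting an example in \cite{RW}, showed that a single-valued Lipschitz proximal mapping does not imply prox-regularity. One therefore has to count stationary points, and not only minimizers. The resolvent criteria that we know of require this count at every point of a neighborhood.

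We show that exceptions can be allowed, and we find their critical size. The main result, Theorem \ref{thm:main}, gives two new criteria.
\begin{itemize}
\item For any lower semicontinuous function on $\R^n$, the resolvents at levels $r_1<\cdots<r_k$ may be multivalued on sets of codimensions $d_1,\ldots,d_k$, provided that $d_1+\cdots+d_k>n$. The empty set has codimension $n+1$, so the criterion of \cite{HP,PR} is the case $k=1$. Sets of measure zero have codimension $1$, so single-valuedness almost everywhere at $n+1$ levels is enough.
\item If $T_\lambda$ is also the localization of a Lipschitz regular function, which is a necessary condition, then single-valuedness on a dense set at one level is enough.
\end{itemize}
In both cases the lowest level tested is a constant of para-prox-regularity. For $n\geq2$, neither the bound on the codimensions nor the density requirement can be relaxed. To our knowledge both criteria are new even when there is no parameter.

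Section \ref{sec:prelim} fixes the definitions and recalls the known characterization. Section \ref{sec:ex} gives the examples that show our hypotheses to be sharp. Section \ref{sec:main} proves the main theorem. Section \ref{sec:adv} applies it to amenable compositions and parametrized maxima, and Section \ref{sec:open} lists two remaining problems.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $f:\R^n\times\R^m\to\R\cup\{\infty\}$ is lower semicontinuous (lsc) and finite at $(\bar x,\bar\lambda)$, and $\bar v\in\R^n$. A function that is only locally lsc at $(\bar x,\bar\lambda)$ reduces to this case: for small $\epsilon_0>0$, replace it by $\min\{f,f(\bar x,\bar\lambda)+\epsilon_0\}$ on a small closed ball and by $\infty$ elsewhere. This changes none of the local conditions below.

We write $\hat\partial$ and $\partial$ for the regular and general subdifferentials \cite[Definition 8.3]{RW}. A vector $v$ is a \emph{proximal subgradient} of $\phi$ at $x$ if, for some $\sigma>0$, we have $\phi(x')\geq\phi(x)+\langle v,x'-x\rangle-\frac\sigma2|x'-x|^2$ for all $x'$ near $x$. If $\phi$ is lsc and $v\in\partial\phi(x)$, there are proximal subgradients $v_j$ at points $x_j$ with $(x_j,v_j,\phi(x_j))\to(x,v,\phi(x))$ \cite[Corollary 8.47]{RW}.

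A locally Lipschitz function $g$ on an open set is \emph{regular} if $\partial g=\hat\partial g$ there. In that case $\partial g$ is Clarke's generalized gradient \cite{Clarke}. It is locally bounded, with closed graph and nonempty convex values, and along a smooth curve $\gamma$ we have $(g\circ\gamma)'\leq\max_{y\in\partial g(\gamma)}\langle y,\gamma'\rangle$ almost everywhere.

\begin{df}\cite[Definition 2.1]{LPR}
The function $f$ is \textbf{para-prox-regular} at $(\bar x,\bar\lambda)$ for $\bar v$, with constant $r\geq0$, if $\bar v\in\partial_xf(\bar x,\bar\lambda)$ and there is $\epsilon>0$ such that
\begin{equation}\label{eq:para}
f(x',\lambda)\geq f(x,\lambda)+\langle v,x'-x\rangle-\frac r2|x'-x|^2
\end{equation}
whenever $v\in\partial_xf(x,\lambda)$ and each of $|x'-\bar x|$, $|x-\bar x|$, $|v-\bar v|$, $|\lambda-\bar\lambda|$ and $|f(x,\lambda)-f(\bar x,\bar\lambda)|$ is less than $\epsilon$.
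\end{df}

\begin{df}
The \textbf{$f$-attentive $\epsilon$-localization} \cite[Definition 4.1]{HP} is the mapping $T^\epsilon_\lambda$ whose graph consists of the pairs $(x,v)$ with
\begin{equation}\label{eq:loc}
v\in\partial_xf(x,\lambda),\quad|x-\bar x|<\epsilon,\quad|v-\bar v|<\epsilon,\quad|f(x,\lambda)-f(\bar x,\bar\lambda)|<\epsilon.
\end{equation}
Its \textbf{resolvent} and its \textbf{exceptional set} at level $t\geq0$ are
$$R^\epsilon_{t,\lambda}:=(T^\epsilon_\lambda+tI)^{-1},\qquad M^\epsilon_{t,\lambda}:=\{z:R^\epsilon_{t,\lambda}(z)\mbox{ has at least two points}\}.$$
\end{df}
Thus $R^\epsilon_{t,\lambda}(z)$ is the set of localized stationary points of
$$\Phi^\lambda_{t,z}(x):=f(x,\lambda)+\frac t2|x|^2-\langle z,x\rangle.$$
Exceptional sets shrink when $\epsilon$ decreases. We omit $\lambda$ when $f$ has no parameter. The quadratic lower bound that we use is
\begin{equation}\tag{$G_r$}
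f(x,\bar\lambda)>f(\bar x,\bar\lambda)+\langle\bar v,x-\bar x\rangle-\frac r2|x-\bar x|^2\quad\mbox{for all }x\neq\bar x\mbox{ near }\bar x.
\end{equation}
It holds for all large $r$ exactly when $\bar v$ is a proximal subgradient of $f(\cdot,\bar\lambda)$ at $\bar x$. In this notation the known characterization reads as follows.

\begin{thm}\cite[Theorem 4.3]{HP}\label{thm:HP}
The following are equivalent.
\begin{itemize}
\item[a)] The function $f$ is para-prox-regular at $(\bar x,\bar\lambda)$ for $\bar v$.
\item[b)] The vector $\bar v$ is a proximal subgradient of $f(\cdot,\bar\lambda)$ at $\bar x$, and for some $\epsilon,r>0$ the mapping $T^\epsilon_\lambda+rI$ is monotone whenever $|\lambda-\bar\lambda|<\epsilon$.
\item[c)] For some $\epsilon,r>0$, condition $(G_r)$ holds and $M^\epsilon_{r,\lambda}=\emptyset$ whenever $|\lambda-\bar\lambda|<\epsilon$.
\end{itemize}
\end{thm}
We have made one correction. In \cite{HP} the lower bound in c) is imposed on $f(x,\lambda)$ for all $(x,\lambda)$ near $(\bar x,\bar\lambda)$. The function $f(x,\lambda)=\lambda$ shows that a) does not imply this, so we keep only the weaker condition $(G_r)$. Our proofs do not use Theorem \ref{thm:HP}; it is recovered after Corollary \ref{cor:ae}.

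Two more definitions are needed. We denote $l$-dimensional Hausdorff measure by $\mathcal{H}^l$.
\begin{df}
Let $d\in\{1,\ldots,n+1\}$. A set $M\subset\R^n$ is \textbf{$d$-thin} if $\mathcal{H}^{n+1-d}(M)=0$.
\end{df}
This is the sense in which we speak of codimension. A subspace of codimension $d$ is $d$-thin, as is every set of Hausdorff dimension less than $n+1-d$. The $1$-thin sets are the Lebesgue null sets, and only the empty set is $(n+1)$-thin.

\begin{df}
The function $f$ has a \textbf{regular model} at $(\bar x,\bar\lambda,\bar v)$ if there is $\epsilon>0$ such that, for each $\lambda$ with $|\lambda-\bar\lambda|<\epsilon$, some locally Lipschitz regular function $\hat f_\lambda$ on $\{x:|x-\bar x|<\epsilon\}$ satisfies $\hat f_\lambda=f(\cdot,\lambda)$ on $\dom T^\epsilon_\lambda$ and
$$\gph T^\epsilon_\lambda=\{(x,v)\in\gph\partial\hat f_\lambda:|v-\bar v|<\epsilon,\ |\hat f_\lambda(x)-f(\bar x,\bar\lambda)|<\epsilon\}.$$
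\end{df}
This property persists when $\epsilon$ decreases. It involves no second-order information, and the Lipschitz constants may depend on $\lambda$. If each $f(\cdot,\lambda)$ is locally Lipschitz and regular, for instance $\mathcal{C}^1$, then $f$ is its own model.

\section{Examples}
\label{sec:ex}
In this section $\bar x=0$, $\bar v=0$ and $\bar\lambda=0$.

\subsection{Basic Examples}
Single-valuedness is of no use without a lower bound. For $f(x)=-|x|^{3/2}$ on $\R$, each mapping $f'+tI$ is strictly decreasing near $0$, yet $f$ is not prox-regular there. The next example shows that finite dimension is needed as well, already for the implication b)$\Rightarrow$a) of Theorem \ref{thm:HP}.

\begin{ex}\label{ex:hilbert}
Let $(e_j)$ be the standard basis of $\ell^2$. On $\ell^2\times\R$, put $f(0,\lambda)=0$ for all $\lambda$, $f(ue_j,1/j)=-u$ for $u\geq1/j$, and $f=\infty$ elsewhere. Then $f$ is lsc, $(G_0)$ holds and $T^1_\lambda$ is monotone for every $\lambda$, but $f$ is not para-prox-regular at $(0,0)$ for $0$.
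\end{ex}
\textbf{Proof:} Points $u_je_j$ with $j\to\infty$ converge only if $u_j\to0$, so $f$ is lsc. Condition $(G_0)$ is clear. Every subgradient $v$ of $f(\cdot,1/j)$ at $ue_j$, $u\geq1/j$, has $\langle v,e_j\rangle\leq-1$. Hence $\dom T^1_\lambda=\{0\}$. With $x=v=0$, $x'=e_j/j$ and $\lambda=1/j$, inequality \eqref{eq:para} becomes $-1/j\geq-r/(2j^2)$, which is false for large $j$.\qed\medskip

Even for a smooth function, one cannot ignore an open set that accumulates at the reference point.

\begin{ex}\label{ex:open}
Let $r\geq0$ and let $O\subset\R^n$ be open, with $0$ in its closure. There is a $\mathcal{C}^1$ function $f$ that satisfies $(G_r)$, has $M^\epsilon_r\subset O$ for every $\epsilon$, and is not prox-regular at $0$ for $0$.
\end{ex}
\textbf{Proof:} Take disjoint closed balls $B_j\subset O$ with centers $z_j\to0$ and radii $0<\rho_j\leq|z_j|/4$. Let $b$ be a $\mathcal{C}^1$ function that is supported in $\{|x|\leq1/2\}$, satisfies $|b|,|\nabla b|\leq1/2$, and equals $-c|x|^{3/2}$ near $0$ for some $c>0$. Define
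$$g(x):=\frac12|x|^2+\sum_j\rho_j^2\,b\Big(\frac{x-z_j}{\rho_j}\Big),\qquad f:=g-\frac r2|\cdot|^2.$$
Then $g$ is $\mathcal{C}^1$ and is positive away from $0$. Its gradient maps each $B_j$ into itself and fixes all other points, so $M^\epsilon_r\subset O$. Finally, $\nabla f(z_j)\to0$ and $\nabla f(z_j)$ is not a proximal subgradient at $z_j$. This rules out \eqref{eq:para}.\qed

\subsection{Plateau Functions}
We now place small plateaus on the side of a sharp minimum. Their walls are steep, so the localization sees only their tops.

\begin{prop}\label{prop:plateau}
Let $n\geq2$. Let $\psi:\R^n\to\R$ be locally Lipschitz with $\psi(0)=0$, and suppose that $|v|\leq C|x|$ whenever $v\in\partial\psi(x)$. Then there is a Lipschitz function $f$ that satisfies $(G_0)$, is not prox-regular at $0$ for $0$, and has
$$M^1_t\subset\rge(\partial\psi+tI)\quad\mbox{for all }t\geq0.$$
\end{prop}
\textbf{Proof:} Put $a_j=4^{-j}$ and $Q_j=(a_j,2a_j)^n$. Since $|\psi(x)|\leq C|x|^2$, we may discard finitely many indices and assume that $|\psi|\leq na_j$ on $\overline{Q_j}$. Let $f(x):=|x|_1=\sum_i|x_i|$ outside the cubes, and
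\begin{equation}\label{eq:plateau}
f(x):=\min\{\psi(x)+3na_j,\ |x|_1+8n\dist(x,\R^n\setminus Q_j)\}\quad\mbox{for }x\in\overline{Q_j}.
\end{equation}
On $\overline{Q_j}$ we have $|x|_1\leq2na_j\leq\psi(x)+3na_j$. So the two formulas agree on the boundary of $Q_j$, the function $f$ is Lipschitz, and $f\geq|\cdot|_1$. In particular, $(G_0)$ holds.

Let $x\neq0$ and $v\in\hat\partial f(x)$ with $|v|<1$. Then $x$ lies in some $\overline{Q_j}$, since otherwise $f=|\cdot|_1$ near $x$. Suppose that the second term in \eqref{eq:plateau} attains the minimum. Choose $p$ with $\dist(x,\R^n\setminus Q_j)=\min\{x_p-a_j,2a_j-x_p\}$, and choose $l\neq p$. Moving in the $l$th coordinate does not increase this distance, so $f(x+ue_l)\leq f(x)+u$ for all small $u\in\R$. This forces $v_l=1$, a contradiction. Hence $x\in Q_j$, the function $f-\psi$ is constant near $x$, and $v\in\hat\partial\psi(x)$. Taking limits gives $T^1(x)\subset\partial\psi(x)$ for all $x\neq0$. The inclusion for $M^1_t$ follows, because one of any two distinct points is nonzero.

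At the center $c_j$ of $Q_j$, the first term in \eqref{eq:plateau} lies in $[2na_j,4na_j]$ and the second exceeds $4na_j$. So there is $v_j\in\partial f(c_j)=\partial\psi(c_j)$, and $|v_j|=O(a_j)$. With $x=c_j$ and $x'=0$, inequality \eqref{eq:para} would give $0\geq2na_j-O(a_j^2)$, which is false for large $j$.\qed

\begin{ex}\label{ex:sharp}
Let $n\geq2$, let $0\leq r_1<\cdots<r_k$, and let $d_1,\ldots,d_k$ be positive integers with sum at most $n$. There is a Lipschitz function that satisfies $(G_0)$ and is not prox-regular at $0$ for $0$, although each $M^1_{r_i}$ lies in a subspace of codimension $d_i$.
\end{ex}
\textbf{Proof:} Apply Proposition \ref{prop:plateau} to $\psi(x)=\frac12\langle Ax,x\rangle$, where $A$ is diagonal and has at least $d_i$ diagonal entries equal to $-r_i$ for each $i$.\qed\medskip

The case $k=1$, $d_1=n$ shows that, at a single level, Theorem \ref{thm:HP} does not tolerate even one exceptional point. The next example shows that smallness in measure cannot be replaced by topological smallness.

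\begin{ex}\label{ex:cantor}
Let $n\geq2$ and $s>0$. There is a Lipschitz function that satisfies $(G_0)$ and is not prox-regular at $0$ for $0$, although $M^1_t$ is nowhere dense for every $t\in[0,s]$.
\end{ex}
\textbf{Proof:} Let $\zeta:[0,\infty)\to[0,1]$ be increasing, with a jump at every positive rational. Put $J(u)=u\zeta(|u|)$ and $\psi(x)=-\int_0^{x_1}(su+J(u))\,du$. This is a concave function of $x_1$, so its general subgradients are given by its one-sided derivatives. The first coordinate of a point of $\rge(\partial\psi+tI)$ is therefore a one-sided limit of $u\mapsto-(s-t)u-J(u)$. That function is strictly decreasing with a dense set of jumps, so its one-sided limits form a nowhere dense set. Now apply Proposition \ref{prop:plateau}.\qed

\section{Monotonicity and Single-Valuedness}
\label{sec:main}
Three lemmas prepare the main theorem. Replacing $f$ by
$$(x,\lambda)\mapsto f(\bar x+x,\bar\lambda+\lambda)-f(\bar x,\bar\lambda)-\langle\bar v,x\rangle$$
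only translates the localizations and the exceptional sets. In the proofs we therefore assume that
\begin{equation}\label{eq:normal}
\bar x=0,\quad\bar\lambda=0,\quad\bar v=0,\quad f(0,0)=0.
\end{equation}
The first lemma shows that the lower bound at $\bar\lambda$ controls all nearby parameters.

\begin{lem}\label{lem:confine}
Assume \eqref{eq:normal}, let the inequality in $(G_r)$ hold for $0<|x|\leq\rho$, and let $s\geq r$. For every $\eta>0$ there is $\beta(\eta)>0$ such that
$$\max\{|x|,\ |f(x,\lambda)|,\ |z-tx|\}<\eta$$
whenever $|x|\leq\rho$, $t\in[r,s]$, and each of $|\lambda|$, $|z|$ and $\Phi^\lambda_{t,z}(x)$ is at most $\beta(\eta)$.
\end{lem}
\textbf{Proof:} Let $|x_j|\leq\rho$, $t_j\in[r,s]$, $\lambda_j\to0$, $z_j\to0$ and $\limsup\Phi^{\lambda_j}_{t_j,z_j}(x_j)\leq0$. By lower semicontinuity, every cluster point $x$ of $(x_j)$ has $f(x,0)+\frac r2|x|^2\leq0$. Hence $x_j\to0$. It follows that $z_j-t_jx_j\to0$ and $\limsup f(x_j,\lambda_j)\leq0$. Lower semicontinuity at $(0,0)$ then gives $f(x_j,\lambda_j)\to0$.\qed\medskip

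The second lemma is a standard consequence of the area formula.

\begin{lem}\label{lem:rank}
Let $A$ have full measure in an open subset of $\R^n$, and let $Z:A\to\R^n$ be differentiable relative to $A$ at each point. If $Z(A)$ is $d$-thin, where $d\leq n$, then $\dim\ker\nabla Z\geq d$ almost everywhere on $A$.
\end{lem}
\textbf{Proof:} Put $l=n+1-d$. We show that each $l\times l$ minor of $\nabla Z$ vanishes almost everywhere. After renumbering the coordinates in the domain and in the range, the minor is the Jacobian determinant of
$$Y(w):=(Z_1(w),\ldots,Z_l(w),w_{l+1},\ldots,w_n).$$
The projection of $Z(A)$ to $\R^l$ is Lebesgue null, so $Y(A)$ is null in $\R^n$. The set $A$ is a countable union of measurable sets on which $Y$ is Lipschitz \cite[3.1.8]{Federer}. On each of them the area formula \cite[3.2.3]{Federer} gives $\det\nabla Y=0$ almost everywhere.\qed\medskip

The third lemma says that a compact set of stationary points cannot be removed by a dense set of small tilts. The closest earlier result is the theorem of Hu \cite{Hu} that the gradient range of a nonzero compactly supported $\mathcal{C}^1$ function on $\R^n$ is the closure of its interior, which he proves by Hamiltonian displacement. We need a local, nonsmooth statement and prove it differently. We use a pseudo-gradient flow as in Chang \cite{Chang}, followed by a Mayer--Vietoris argument in the spirit of Kuiper's work on half-space sections of tight sets \cite{Kuiper}.

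Let $H^*$ denote \v{C}ech cohomology of compact pairs, with integer coefficients. Unions and intersections of pairs are taken componentwise. Besides homotopy invariance, we use two of its properties \cite[Chapter 6]{Spanier}. Any two compact pairs $P,P'$ in $\R^n$ have an exact Mayer--Vietoris sequence
$$\cdots\to H^{q-1}(P\cap P')\to H^q(P\cup P')\to H^q(P)\oplus H^q(P')\to H^q(P\cap P')\to\cdots,$$
and a decreasing sequence of compact pairs satisfies the continuity property $H^*(\bigcap_jP_j)=\varinjlim H^*(P_j)$.

\begin{lem}\label{lem:top}
Let $g$ be locally Lipschitz and regular on an open set $U\subset\R^n$. Suppose that
$$K:=\{x\in U:g(x)=0,\ 0\in\partial g(x)\}$$
is nonempty and compact. Then every neighborhood of $0$ contains an interior point of $\partial g(U)$.
\end{lem}
\textbf{Proof:} Suppose not. Then $Y:=\R^n\setminus\partial g(U)$ is dense in a ball about $0$. Choose a compact set $X\subset U$ with $K\subset\inte X$, and a smooth function $\theta\geq0$, supported in $\inte X$, that is a positive constant on an open set $V\supset K$. By compactness there is $\omega>0$ such that
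\begin{equation}\label{eq:omega}
x\in X\setminus V,\ |g(x)|\leq2\omega\quad\Rightarrow\quad\dist(0,\partial g(x))>2\omega.
\end{equation}
Decrease $\omega$ so that $Y$ is dense in $\{|y|<\omega\}$, and then scale $\theta$ so that $\theta\leq\omega$ and $|\nabla\theta|\leq\omega$. For a continuous function $a$ on $X$, define the compact pair
$$P(a):=\big(\{x\in X:g(x)\leq a(x)\},\ \{x\in X:g(x)+\theta(x)\leq a(x)\}\big).$$
Call $a$ \emph{null} if $H^*(P(a))=0$. Let $\mathcal{A}$ be the convex set of affine functions $a$ with $|\nabla a|<\omega$ and $|a|<\omega$ on $X$.

\emph{Step 1: every $a\in\mathcal{A}$ is null.} First let $\nabla a\in Y$, and write $P(a)=(A,B)$. The compact set $S:=\{x\in\supp\theta:g(x)\leq a(x)\leq g(x)+\theta(x)\}$ contains $A\setminus B$. For $x\in S$, the compact convex set
$$\Gamma(x):=\partial g(x)-\nabla a+[0,1]\nabla\theta(x)$$
does not contain $0$. If $x\in V$, this is because $\nabla\theta(x)=0$ and $\nabla a\in Y$. If $x\notin V$, it follows from \eqref{eq:omega}, since $|g|\leq2\omega$ on $S$.

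By separation and upper semicontinuity of $\Gamma$, each point of $S$ has a neighborhood in $\inte X$ on which one fixed vector has inner product at most $-1$ with all elements of $\Gamma(x)$. Add finitely many such vectors, multiplied by nonnegative cutoff functions whose sum is at least $1$ on $S$. This gives a smooth vector field $\xi$, compactly supported in $\inte X$, such that $\max_{y\in\Gamma(x)}\langle y,\xi(x)\rangle$ is at most $0$ on $X$ and at most $-1$ on $S$.

Both $g-a$ and $g+\theta-a$ are nonincreasing along the flow of $\xi$, so the flow preserves $A$ and $B$. The function $g+\theta-a$ is at most $\omega$ on $A$, and it decreases at rate at least $1$ while a trajectory stays in $A\setminus B$. At time $\omega$ the flow therefore maps $A$ into $B$. Thus the identity of $(A,B)$ is homotopic to a map into $(B,B)$, and $a$ is null.

For an arbitrary $a\in\mathcal{A}$ and all large $j$, choose $a_j\in\mathcal{A}$ with $\nabla a_j\in Y$ and $a+2^{-j-1}<a_j<a+2^{-j}$ on $X$. The pairs $P(a_j)$ decrease to $P(a)$, so $a$ is null by continuity.

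\emph{Step 2: if $a_0,a_1$ are continuous and $a_t:=(1-t)a_0+ta_1$ is null for all $t\in[0,1]$, then $\min\{a_0,a_1\}$ is null.} For an interval $J=[t,t']\subset[0,1]$, put $P_J:=P(a_t)\cup P(a_{t'})$. Let $u\in J$ divide $J$ into closed intervals $J'$ and $J''$. Since $a_u(x)$ lies between $a_t(x)$ and $a_{t'}(x)$ for each $x$,
$$P_{J'}\cup P_{J''}=P_J\quad\mbox{and}\quad P_{J'}\cap P_{J''}=P(a_u).$$
As $a_u$ is null, the restriction $H^*(P_J)\to H^*(P_{J'})\oplus H^*(P_{J''})$ is injective. By repeated bisection, a nonzero class in $H^*(P_{[0,1]})$ would restrict to a nonzero class on $P_{J_j}$ for all $j$, where the nested intervals $J_j$ shrink to a point $u$. The pairs $P_{J_j}$ decrease to $P(a_u)$, so this contradicts continuity. Hence $P(a_0)$, $P(a_1)$ and their union have zero cohomology. By the Mayer--Vietoris sequence, so does their intersection $P(\min\{a_0,a_1\})$.

\emph{Step 3: conclusion.} The minimum of finitely many members of $\mathcal{A}$ is null. This follows from Steps 1 and 2 by induction on their number, because
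$$(1-t)b_0+t\min_{1\leq i\leq l}b_i=\min_{1\leq i\leq l}\big((1-t)b_0+tb_i\big)$$
and $\mathcal{A}$ is convex. Take $x_0\in K$. For small $\eta>0$, the function $a(x)=-\eta\|x-x_0\|_\infty$ is the minimum of $2n$ members of $\mathcal{A}$, so it is null. However, $g(x_0)=0$ and $0\in\hat\partial g(x_0)$, so $x_0$ is an isolated point of $\{g\leq a\}$. It does not belong to $\{g+\theta\leq a\}$. Therefore $H^0(P(a))\neq0$, a contradiction.\qed

\begin{thm}\label{thm:main}
Let $r\geq0$ and suppose that $(G_r)$ holds. The following are equivalent.
\begin{itemize}
\item[a)] The function $f$ is para-prox-regular at $(\bar x,\bar\lambda)$ for $\bar v$ with constant $r$.
\item[b)] There is $\epsilon>0$ such that $T^\epsilon_\lambda+rI$ is monotone whenever $|\lambda-\bar\lambda|<\epsilon$.
\item[c)] There are $\epsilon>0$, levels $r=r_1<\cdots<r_k$ and integers $d_i\in\{1,\ldots,n+1\}$ with
$$d_1+\cdots+d_k>n$$
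such that $M^\epsilon_{r_i,\lambda}$ is $d_i$-thin for every $i$ whenever $|\lambda-\bar\lambda|<\epsilon$.
\item[d)] The function $f$ has a regular model at $(\bar x,\bar\lambda,\bar v)$, and there is $\epsilon>0$ such that $M^\epsilon_{r,\lambda}$ has empty interior whenever $|\lambda-\bar\lambda|<\epsilon$.
\end{itemize}
\end{thm}
\textbf{Proof:}

\noindent a)$\Rightarrow$b): Given two pairs in $\gph T^\epsilon_\lambda$, apply \eqref{eq:para} at each of them with the other point as $x'$, and add.\medskip

\noindent b)$\Rightarrow$c): The resolvent $R^\epsilon_{r,\lambda}$ is monotone, so it is multivalued only on a Lebesgue null set \cite{Zar}. For $t>r$, the mapping $T^\epsilon_\lambda+tI$ is strongly monotone and $M^\epsilon_{t,\lambda}=\emptyset$. Thus c) holds with $k=n+1$ and $d_i=1$, for any choice of the higher levels.\medskip

The other two implications share some notation. Assume \eqref{eq:normal}, and let $\epsilon$ be as in the hypothesis. Put $s=r_k+1$ when c) is assumed, and $s=r$ when d) is assumed. Choose $\rho\in(0,\epsilon)$ as in Lemma \ref{lem:confine}, and put $B=\{|x|\leq\rho\}$ and $\beta=\beta(\rho/2)$. For $|\lambda|,|z|\leq\beta$ and $t\in[r,s]$, that lemma and Fermat's rule give
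\begin{equation}\label{eq:fermat}
\min_B\Phi^\lambda_{t,z}\leq\beta\quad\Rightarrow\quad\mbox{every minimizer of $\Phi^\lambda_{t,z}$ over $B$ lies in }R^\epsilon_{t,\lambda}(z).
\end{equation}
Choose $\delta\in(0,\rho)$ with $(1+s)\delta<\beta$ and $\delta+\delta^2<\beta$. Then
\begin{equation}\label{eq:small}
|v+tx|<\beta\ \mbox{ and }\ \Phi^\lambda_{t,v+tx}(x)<\beta\quad\mbox{for }(x,v)\in\gph T^\delta_\lambda,\ t\in[r,s].
\end{equation}
For a fixed $\lambda$ with $|\lambda|<\delta$, write $\phi=f(\cdot,\lambda)$. Call a pair $(x,v)$ \emph{$t$-supporting} if
$$\phi(x')\geq\phi(x)+\langle v,x'-x\rangle-\frac t2|x'-x|^2\quad\mbox{for all }x'\in B.$$
For $x\in B\cap\dom\phi$, this says precisely that $x$ minimizes $\Phi^\lambda_{t,v+tx}$ over $B$. The property is preserved when $t$ increases, and under limits of $(x,v,\phi(x))$.\medskip

\noindent c)$\Rightarrow$d): The set $M^\epsilon_{r,\lambda}$ is Lebesgue null, so its interior is empty. It remains to produce a model.

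\emph{Step 1: every pair $(x_0,v_0)\in\gph T^\delta_\lambda$ is $r_k$-supporting.} By approximation we may assume that $v_0$ is a proximal subgradient. We first note that, for $(x,v)\in\gph T^\delta_\lambda$,
\begin{equation}\label{eq:dich}
(x,v)\mbox{ is not $r_k$-supporting}\quad\Rightarrow\quad v+r_ix\in M^\epsilon_{r_i,\lambda}\mbox{ for all }i.
\end{equation}
Indeed, such a pair is not $r_i$-supporting. By \eqref{eq:fermat} and \eqref{eq:small}, the set $R^\epsilon_{r_i,\lambda}(v+r_ix)$ then contains both $x$ and a minimizer different from $x$.

Since $\phi$ is bounded below on $B$, there is $\sigma>r_k$ such that $x_0$ is the only minimizer of $\Phi^\lambda_{\sigma,w_0}$ over $B$, where $w_0=v_0+\sigma x_0$. The function
$$h(w):=-\min_B\Phi^\lambda_{\sigma,w}$$
is finite and convex, and every minimizer belongs to $\partial h(w)$. On the set $D$ where $h$ is differentiable, the minimizer is therefore $p(w):=\nabla h(w)$. Let $w\to w_0$ in $D$. Then $p(w)\to x_0$, by compactness, lower semicontinuity and uniqueness. Also $\phi(p(w))\to\phi(x_0)$, by continuity of $h$. So the pairs $(p(w),w-\sigma p(w))$ eventually lie in $\gph T^\delta_\lambda$, and they converge to $(x_0,v_0)$.

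Suppose that $(x_0,v_0)$ is not $r_k$-supporting. Then there is an open ball $W$ about $w_0$ such that none of these pairs with $w\in W\cap D$ is $r_k$-supporting. By \eqref{eq:dich},
$$Z^i(w):=w-(\sigma-r_i)p(w)\in M^\epsilon_{r_i,\lambda}\quad\mbox{for all $w\in W\cap D$ and all $i$}.$$
In particular, no $M^\epsilon_{r_i,\lambda}$ is empty, so each $d_i\leq n$. By Alexandrov's theorem \cite[Theorem 13.51]{RW}, $p$ is differentiable relative to $D$ almost everywhere. Lemma \ref{lem:rank} shows that, for almost every $w\in W$ and all $i$,
$$\dim\ker\big(I-(\sigma-r_i)\nabla p(w)\big)\geq d_i.$$
These kernels are eigenspaces of one $n\times n$ matrix for the distinct eigenvalues $1/(\sigma-r_i)$. Hence $d_1+\cdots+d_k\leq n$, contrary to c).

\emph{Step 2: the model.} We use a conjugate construction of the kind familiar from variational convexity \cite{R19}, with radii independent of $\lambda$. Put $\kappa=\beta(\delta)$, and choose $\gamma\in(0,\min\{\delta,1\})$ with
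$$(1+s)\gamma<\kappa\quad\mbox{and}\quad\gamma+\frac s2\gamma^2+\kappa\gamma<\kappa.$$
Let $|\lambda|<\gamma$. If $\gph T^\gamma_\lambda$ is empty, take $\hat f_\lambda\equiv1$. Otherwise, evaluation at a point of $\dom T^\gamma_\lambda$ shows that $\min_B\Phi^\lambda_{s,z}\leq\kappa$ for all $|z|\leq\kappa$. By Lemma \ref{lem:confine}, each minimizer $x$ has $(x,z-sx)\in\gph T^\delta_\lambda$. This pair is $r_k$-supporting and $s>r_k$, so the minimizer is unique. Call it $q(z)$.

The mapping $q$ is continuous, by compactness and uniqueness. It is a selection of the subdifferential of the finite convex function $h_s(z):=-\min_B\Phi^\lambda_{s,z}$. Consequently $\partial h_s(z)=\{q(z)\}$ for $|z|<\kappa$. Define
$$\hat f_\lambda(x):=\max_{|z|\leq\kappa}\{\langle z,x\rangle-h_s(z)\}-\frac s2|x|^2.$$
This is a finite convex function minus a quadratic, so it is locally Lipschitz and regular. Let $|x|,|v|<\gamma$, so that $z=v+sx$ has $|z|<\kappa$. By conjugacy, $v\in\partial\hat f_\lambda(x)$ if and only if $x=q(z)$. In that case $\hat f_\lambda(x)=\phi(x)$ and $v\in\partial\phi(x)$. Conversely, if $(x,v)\in\gph T^\gamma_\lambda$, then $x=q(z)$ by Step 1. The functions $\hat f_\lambda$ thus form a regular model with radius $\gamma$.\medskip

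\noindent d)$\Rightarrow$a): We may assume that the same $\epsilon$ serves for both parts of d). Condition $(G_r)$ gives $0\in\partial_xf(0,0)$, so it suffices to show that each $(x_0,v_0)\in\gph T^\delta_\lambda$ is $r$-supporting. Put
$$z_0=v_0+rx_0,\qquad c_0=\Phi^\lambda_{r,z_0}(x_0),\qquad\mu(z)=\min_B\Phi^\lambda_{r,z}.$$
The function $\mu$ is continuous, and $|z_0|<\beta$ and $c_0<\beta$ by \eqref{eq:small}. Suppose that the pair is not $r$-supporting, so that $\tau:=(c_0-\mu(z_0))/2>0$. Define
\begin{align*}
g(x)&:=\hat f_\lambda(x)+\frac r2|x|^2-\langle z_0,x\rangle-c_0,\\
U&:=\{x:|x|<\rho,\ |\hat f_\lambda(x)|<\rho,\ |z_0-rx|<\rho,\ g(x)>-\tau\}.
\end{align*}
Then $g$ is locally Lipschitz and regular on the open set $U$. For $x\in U$ and $|y|<\epsilon-\rho$, the definition of a model gives
\begin{equation}\label{eq:model}
y\in\partial g(x)\quad\Rightarrow\quad x\in R^\epsilon_{r,\lambda}(z_0+y)\ \mbox{ and }\ \hat f_\lambda(x)=\phi(x).
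\end{equation}

The set $K=\{x\in U:g(x)=0,\ 0\in\partial g(x)\}$ contains $x_0$. Each $x\in K$ has $\Phi^\lambda_{r,z_0}(x)=c_0<\beta$ by \eqref{eq:model}. Lemma \ref{lem:confine} therefore bounds $|x|$, $|\hat f_\lambda(x)|$ and $|z_0-rx|$ by $\rho/2$ on $K$. So the closure of $K$ lies in $U$, and $K$ is compact because $\partial g$ has closed graph.

Now let $y\in\partial g(x)$ with $x\in U$. If $|y|$ is small enough, independently of $x$, then $|z_0+y|<\beta$ and
$$\Phi^\lambda_{r,z_0+y}(x)=g(x)+c_0-\langle y,x\rangle>c_0-\tau-\rho|y|>\mu(z_0+y).$$
Thus $x$ is not a minimizer, and $\mu(z_0+y)<\beta$. By \eqref{eq:fermat} and \eqref{eq:model}, $z_0+y\in M^\epsilon_{r,\lambda}$. Lemma \ref{lem:top} provides a nonempty open set of such vectors $y$. Hence $M^\epsilon_{r,\lambda}$ has an interior point, contrary to d).\qed\medskip

The hypotheses are sharp. For $n\geq2$, Example \ref{ex:sharp} shows that c) does not imply a) for any levels and any codimensions with sum at most $n$. Example \ref{ex:cantor} shows that the model cannot be dropped from d), and Example \ref{ex:open} shows that the density requirement in d) cannot be weakened. Taking every $d_i=1$ gives the following description of para-prox-regularity.

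\begin{cor}\label{cor:ae}
The function $f$ is para-prox-regular at $(\bar x,\bar\lambda)$ for $\bar v$ if and only if there are $\epsilon>0$ and $0\leq r_1<\cdots<r_{n+1}$ such that $(G_{r_1})$ holds and, for each $i$ and each $\lambda$ with $|\lambda-\bar\lambda|<\epsilon$, the set $R^\epsilon_{r_i,\lambda}(z)$ has at most one point for almost every $z$. For $n\geq2$, the number $n+1$ cannot be lowered.
\end{cor}
\textbf{Proof:} Sufficiency follows from Theorem \ref{thm:main}, and optimality from Example \ref{ex:sharp}. Conversely, let $f$ be para-prox-regular with constant $r_0$ and radius $\epsilon$. For every $r>r_0$, inequality \eqref{eq:para} gives $(G_r)$ and makes $T^\epsilon_\lambda+rI$ strongly monotone, so that $M^\epsilon_{r,\lambda}=\emptyset$.\qed\medskip

The last observation also shows that a) implies b) and c) in Theorem \ref{thm:HP}. The converse implications are the cases of Theorem \ref{thm:main} in which $r$ is large and in which $k=1$, $d_1=n+1$.

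The examples of Section 3.2 leave out $n=1$. On the line no model is needed.

\begin{prop}
Let $n=1$, let $(G_r)$ hold, and suppose that $M^\epsilon_{r,\lambda}$ has empty interior whenever $|\lambda-\bar\lambda|<\epsilon$. Then $f$ is para-prox-regular at $(\bar x,\bar\lambda)$ for $\bar v$ with constant $r$.
\end{prop}
\textbf{Proof:} Use the notation of the proof of Theorem \ref{thm:main}, with $s=r$. If the conclusion fails, some $(x_0,v_0)\in\gph T^\delta_\lambda$ with $v_0$ proximal is not $r$-supporting. Put $z_0=v_0+rx_0$. By symmetry, assume that $\Phi^\lambda_{r,z_0}$ takes a value below $\Phi^\lambda_{r,z_0}(x_0)$ on $[-\rho,x_0)$. For $z>z_0$ close to $z_0$, minimize $\Phi^\lambda_{r,z}$ over $[-\rho,x_0]$ and over $[x_0,\rho]$. This gives points $x_1<x_0\leq x_2$, both satisfying the bounds of Lemma \ref{lem:confine} with $\eta=\rho/2$. Both are local minimizers on $\R$. When $x_2=x_0$, this is because
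$$\Phi^\lambda_{r,z}(x)-\Phi^\lambda_{r,z}(x_0)\geq(z-z_0)|x-x_0|-O(|x-x_0|^2)\quad\mbox{as }x\uparrow x_0.$$
So $M^\epsilon_{r,\lambda}$ contains an interval, a contradiction.\qed

\section{Advanced Examples}
\label{sec:adv}
We now identify classes in which a regular model is automatic. Amenable compositions with a $\mathcal{C}^2$ inner mapping are para-prox-regular \cite[Proposition 2.2]{LPR}. With a $\mathcal{C}^1$ inner mapping they need not be, and Theorem \ref{thm:main} decides when they are.

\begin{thm}
Let $f(x,\lambda)=g(F(x,\lambda))$, where $g:\R^p\to\R\cup\{\infty\}$ is proper, lsc and convex, and $F$ and $\nabla_xF$ are continuous. Suppose that $\bar u=F(\bar x,\bar\lambda)\in\dom g$ and
\begin{equation}\label{eq:cq}
y\in N_{\dom g}(\bar u),\ \nabla_xF(\bar x,\bar\lambda)^*y=0\quad\Rightarrow\quad y=0.
\end{equation}
Then $f$ has a regular model at $(\bar x,\bar\lambda,\bar v)$. If $(G_r)$ holds, $f$ is therefore para-prox-regular there with constant $r$ if and only if, for some $\epsilon>0$, the set $M^\epsilon_{r,\lambda}$ has empty interior whenever $|\lambda-\bar\lambda|<\epsilon$.
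\end{thm}
\textbf{Proof:} Put $g_L(u)=\sup_{|y|\leq L}\{\langle y,u\rangle-g^*(y)\}$ and $g_\infty=g$. Choose $L_0$ so that the ball of radius $L_0$ meets $\dom g^*$. For finite $L\geq L_0$, the function $g_L$ is finite and convex, and $g_{L_0}\leq g_L\leq g$. If $|y|<L$, then $y\in\partial g_L(u)$ and $y\in\partial g(u)$ are both equivalent to $u\in\partial g^*(y)$, and they imply $g_L(u)=g(u)$.

We claim that there are $\epsilon\in(0,1)$ and $C>0$ such that $|y|\leq C$ whenever $L\in[L_0,\infty]$, $|x-\bar x|<\epsilon$, $|\lambda-\bar\lambda|<\epsilon$ and
$$y\in\partial g_L(F(x,\lambda)),\qquad|\nabla_xF(x,\lambda)^*y-\bar v|<1.$$
Otherwise there are such data with $(x_j,\lambda_j)\to(\bar x,\bar\lambda)$ and $|y_j|\to\infty$. With $u_j=F(x_j,\lambda_j)$, the subgradient inequality gives
$$\langle y_j,w-u_j\rangle\leq g(w)-g_{L_0}(u_j)\quad\mbox{for all }w\in\dom g.$$
A cluster point of $y_j/|y_j|$ then violates \eqref{eq:cq}. This proves the claim.

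After decreasing $\epsilon$, condition \eqref{eq:cq} holds at all points of $\dom f$ in this neighborhood. Fix a finite $L>\max\{C,L_0\}$ and put $\hat f_\lambda=g_L(F(\cdot,\lambda))$. By the chain rule \cite[Theorem 10.6]{RW}, this locally Lipschitz function is regular, and
$$\partial\hat f_\lambda=\nabla_xF^*\,\partial g_L(F),\qquad\partial_xf=\nabla_xF^*\,\partial g(F).$$
By the claim, a subgradient of either function within distance $1$ of $\bar v$ comes from a multiplier with $|y|<L$. It is therefore a subgradient of the other function, and the two values agree.\qed\medskip

For continuous functions we may also restrict the parameter to a dense set. Countably many proximal subproblems then decide para-prox-regularity.

\begin{thm}\label{thm:count}
Let $f$ be finite and continuous, with each $f(\cdot,\lambda)$ locally Lipschitz and regular. Let $\Lambda\subset\R^m$ and $Z\subset\R^n$ be dense. Then $f$ is para-prox-regular at $(\bar x,\bar\lambda)$ for $\bar v$ if and only if there are $r\geq0$ and $\epsilon>0$ such that $(G_r)$ holds and $R^\epsilon_{r,\lambda}(z)$ has at most one point for all $z\in Z$ and all $\lambda\in\Lambda$ with $|\lambda-\bar\lambda|<\epsilon$. Any such $r$ is a constant of para-prox-regularity.
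\end{thm}
\textbf{Proof:} Necessity was shown in the proof of Corollary \ref{cor:ae}. For sufficiency, note that the proof of d)$\Rightarrow$a) treats each $\lambda$ separately, with $\rho$ and $\delta$ independent of $\lambda$. So all pairs in $\gph T^\delta_\lambda$ are $r$-supporting when $\lambda\in\Lambda$ and $|\lambda|<\delta$.

Let $\lambda$ be arbitrary with $|\lambda|<\delta$, and let $(x_0,v_0)\in\gph T^\delta_\lambda$. We may assume that $v_0$ is proximal. Choose $\sigma$ so that $x_0$ is the only minimizer of $\Phi^\lambda_{\sigma,w_0}$ over $B$, where $w_0=v_0+\sigma x_0$. Take $\lambda_j\to\lambda$ in $\Lambda$, and let $x_j$ minimize $\Phi^{\lambda_j}_{\sigma,w_0}$ over $B$. These functions converge uniformly on $B$, so $x_j\to x_0$. For large $j$, the pair $(x_j,w_0-\sigma x_j)$ lies in $\gph T^\delta_{\lambda_j}$ and is therefore $r$-supporting for $f(\cdot,\lambda_j)$. In the limit, $(x_0,v_0)$ is $r$-supporting for $f(\cdot,\lambda)$.\qed

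\begin{ex}
Theorem \ref{thm:count} applies to $f(x,\lambda)=\max_{\tau\in S}F(x,\lambda,\tau)$, where $S$ is compact and $F$ and $\nabla_xF$ are continuous.
\end{ex}
\textbf{Details:} Such a function is continuous, and it is locally Lipschitz and regular in $x$ \cite[Theorem 10.31]{RW}. The weighted maximum $\max_i\{\lambda_if_i(x)\}$ of finitely many $\mathcal{C}^1$ functions is a special case. For it, \cite[Theorem 5.11]{HP} gives a sufficient condition, namely positive weights and prox-regularity of each $f_i$. Theorem \ref{thm:count} gives a necessary and sufficient condition, for weights of any sign and for infinite families.\qed

\section{Open Questions}
\label{sec:open}
We leave two problems. The first is whether, for extended-valued functions, the regular model in Theorem \ref{thm:main} d) can be replaced by Clarke regularity of the epigraphs. The flow in Lemma \ref{lem:top} is not available in that generality. The second concerns Hilbert space, where Example \ref{ex:hilbert} shows that a lower bound at $\bar\lambda$ alone is not enough. Under a suitable lower bound that is uniform in $\lambda$, it would be interesting to know which exceptional sets can be allowed there. Both the eigenvalue count and the compactness used above are finite-dimensional.

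\begin{thebibliography}{99}

\bibitem{BR} M. Benko and R. T. Rockafellar, Variational sufficiency and solution stability in optimization, arXiv:2602.18796 (2026).

\bibitem{BT1} F. Bernard and L. Thibault, Prox-regular functions in Hilbert spaces, \emph{J. Math. Anal. Appl.} 303 (2005), 1--14.

\bibitem{BT2} F. Bernard and L. Thibault, Uniform prox-regularity of functions and epigraphs in Hilbert spaces, \emph{Nonlinear Anal.} 60 (2005), 187--207.

\bibitem{Chang} K.-C. Chang, Variational methods for non-differentiable functionals and their applications to partial differential equations, \emph{J. Math. Anal. Appl.} 80 (1981), 102--129.

\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{Federer} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{Gfrerer} H. Gfrerer, On second-order variational analysis of variational convexity of prox-regular functions, arXiv:2408.13795 (2024).

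\bibitem{HP} W. Hare and C. Planiden, Parametrically prox-regular functions, arXiv:1909.06909 (2019).

\bibitem{Hu} T. Hu, Regular closed gradient ranges and asymptotic gradient values, arXiv:2609.05951 (2026).

\bibitem{JW} I. Jasper and X. Wang, On a non-prox-regularity example by Rockafellar and Wets, arXiv:2609.23279 (2026).

\bibitem{KKMP} P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, Variational and strong variational convexity in infinite-dimensional variational analysis, arXiv:2309.13779 (2023).

\bibitem{Kuiper} N. H. Kuiper, Tight embeddings and maps. Submanifolds of geometrical class three in $E^N$, in \emph{The Chern Symposium 1979}, Springer, 1980, 97--145.

\bibitem{Levy} A. B. Levy, Calm minima in parameterized finite-dimensional optimization, \emph{SIAM J. Optim.} 11 (2000), 160--178.

\bibitem{LPR} A. B. Levy, R. A. Poliquin and R. T. Rockafellar, Stability of locally optimal solutions, \emph{SIAM J. Optim.} 10 (2000), 580--604.

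\bibitem{PhR} V. T. Phat and R. T. Rockafellar, Convexity characterizations of functions and sets via variational modulus of convexity, arXiv:2611.39392 (2026).

\bibitem{PR} R. A. Poliquin and R. T. Rockafellar, Prox-regular functions in variational analysis, \emph{Trans. Amer. Math. Soc.} 348 (1996), 1805--1838.

\bibitem{R19} R. T. Rockafellar, Variational convexity and the local monotonicity of subgradient mappings, \emph{Vietnam J. Math.} 47 (2019), 547--561.

\bibitem{R25} R. T. Rockafellar, Variational convexity and prox-regularity, \emph{J. Convex Anal.} 32 (2025).

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Spanier} E. H. Spanier, \emph{Algebraic Topology}, McGraw-Hill, 1966.

\bibitem{Zar} E. H. Zarantonello, Dense single-valuedness of monotone operators, \emph{Israel J. Math.} 15 (1973), 158--166.

\end{thebibliography}

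\end{document}
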